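\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Testing families of densities for dynamic games:\\
a tangency criterion in the analytic case,\\ and non-unique limits of values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum dynamic games that satisfy the dynamic programming principle, with the running payoff averaged by a rescaled density $\lambda\varrho(\lambda t)$. A family of densities is called testing if, in every such game, uniform convergence of the values as $\lambda\to+0$ to one common limit for all members of the family forces the same for every density. We find all testing families among the compact subsets of a regularly parametrized finite-dimensional family of analytic densities that are positive at the origin. Such a subset is testing if and only if the time shift is tangent to it, modulo scaling, at some point. When there is no such point, every bounded Lipschitz function of the parameter and of $\ln\lambda$ is, after an affine normalization, the value of a game at one of its states. The whole value function of this game depends on the member of the family and on $\lambda$ only through the prescribed function, and its Abel and Ces\`aro values do not converge uniformly. In particular, the rescalings of two densities can give two different uniform limits. This happens already for two decreasing densities and the upper value of a differential game on a five-dimensional simplex.

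\medskip
{\bf MSC2020} 91A25, 91A23, 49L20, 40E05

{\bf Keywords:} dynamic programming principle, Tauberian theorem, testing family, zero-sum games, differential games
\end{abstract}

\section*{Introduction}

Let the running payoff $g$ of a zero-sum dynamic game be averaged along a process $z$ by the rule
\begin{equation}\label{pay}
\int_0^\infty\lambda\varrho(\lambda t)\,g(z(t))\,dt,
\end{equation}
where $\varrho$ is a probability density on the half-line. This paper asks what the convergence of the values as $\lambda\to+0$ for some densities says about the other densities.

Without players, and for a single process, the answer is Wiener's theorem \cite{Wiener}. Convergence for a family of densities implies convergence for all of them exactly when the Mellin transforms $\int\varrho(t)t^{is}dt$ of the family have no common real zero. Also, two densities can never give different limits.

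For control problems and games, the appropriate notion is convergence that is uniform in the initial state. The Ces\`aro values (uniform density) converge in this sense if and only if the Abel values (exponential density) do. This was proved for one player in \cite{LS,OBV}, for stochastic games in \cite{Z16}, and for all games obeying the dynamic programming principle in \cite{Kh18}. The convergence then extends to wide classes of weights \cite{MS,Kh15,Z18}. Khlopin \cite{Kh20} derived from the dynamic programming principle alone that it extends to \eqref{pay} with any piecewise continuous $\varrho$. He also considered which other families of densities can serve as a test of convergence, and gave a sufficient condition \cite[Theorem 6]{Kh20}. Its main requirement is that the same limit be obtained for all time shifts of the testing densities up to a fixed quantile. Power densities qualify in this way; see also the self-similar families of \cite{Kh15}.

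For one player the limit is known to be unique. By Renault's theorem \cite{Renault}, all sequences of weights with vanishing total variation have the same candidate for a uniform limit, whether or not the Ces\`aro values converge; see \cite{LQR} for continuous time. Pointwise limits can differ \cite{LS,Z16}. In two-player games, sequences of weights that are not rescalings of a fixed density can miss the limit of the Ces\`aro values \cite{Zgen}. These examples do not decide whether two uniform limits of the form \eqref{pay} must agree.

Our aim is to find the counterpart of Wiener's criterion for games. We do so for compact subsets of regular finite-dimensional families of analytic densities that are positive at the origin. Khlopin's shift condition turns out to be needed only to first order and only at one point of the family, and in this weak form it is also necessary. If it fails, then, up to an affine normalization, the values on the family can be any bounded Lipschitz function of the parameter and of $\ln\lambda$. Thus one can prescribe both the closed set of parameters at which the values converge uniformly and the limits on this set. In particular, uniform limits need not agree.

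Two ideas in the constructions come from elsewhere. Vigeral \cite{Vigeral} obtained a game without an asymptotic value by making the discount rate the optimal action and letting the transitions oscillate in its logarithm. Enforcing a truthful forecast by an opponent's bets is the basic device of game-theoretic probability \cite{SV}. The new element is a fee for changing the forecast. It makes the value independent of the scale at \emph{every} state, including the states that carry an old forecast made at a definite scale.

Section~\ref{setting} recalls the framework of \cite{Kh20}, and Section~\ref{main} states the criterion. Section~\ref{appl} treats particular families and differential games. Section~\ref{disc} states the two underlying theorems, which need no regularity of the densities, and discusses the hypotheses. The remaining proofs occupy Sections~\ref{proofs} and~\ref{prop}.

\section{General setting}\label{setting}

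\subsection*{Dynamic system and game map}
Fix a nonempty set $\Omega$ of states, a nonempty set $\mathbb K$ of processes $z:\R_+\to\Omega$, and a running payoff $g:\Omega\to[0,1]$ such that each $g\circ z$ is measurable. A \emph{game map} $\mathbb V$ takes bounded functions on $\mathbb K$ to bounded functions on $\Omega$. It is monotone, and $\mathbb V[Ac+B]=A\mathbb V[c]+B$ for $A\ge0$ and $B\in\R$. Consequently it is nonexpansive for the supremum norm, which we denote by $\|\cdot\|$.

\subsection*{Densities and operations on them}
Let $\mathfrak D$ be the set of probability densities on $\R_+=[0,\infty)$. The tail, the hazard rate and the cumulative hazard of $\varrho\in\mathfrak D$ are
$$
R_\varrho(t)=\int_t^\infty\varrho,\qquad h_\varrho=\varrho/R_\varrho,\qquad H_\varrho(t)=-\ln R_\varrho(t)=\int_0^th_\varrho ,
$$
with $H_\varrho=\infty$ where $R_\varrho=0$. For $\lambda>0$, and for $T\ge0$ with $R_\varrho(T)>0$, the rescaling and the shift of $\varrho$ are
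$$
\varrho^\lambda(t)=\lambda\varrho(\lambda t),\qquad \sigma_T\varrho(t)=\varrho(t+T)/R_\varrho(T).
$$

\subsection*{Values and the dynamic programming principle}
Put $\V[\varrho]=\mathbb V\big[z\mapsto\int_0^\infty\varrho(t)g(z(t))\,dt\big]$. Then
\begin{equation}\label{lip}
\|\V[\mu]-\V[\nu]\|\le\|\mu-\nu\|_1\qquad\forall\mu,\nu\in\mathfrak D.
\end{equation}
The Abel and Ces\`aro values correspond to $\pi_\lambda(t)=\lambda e^{-\lambda t}$ and $\varpi_T=T^{-1}1_{[0,T]}$.

\begin{definition}
The data $(\Omega,\mathbb K,g,\mathbb V)$ form a \emph{game} if
\begin{equation}\label{dpp}
\V[\varrho]=\mathbb V\Big[z\mapsto\int_0^T\varrho(t)g(z(t))\,dt+R_\varrho(T)\,\V[\sigma_T\varrho](z(T))\Big]
\end{equation}
for all $\varrho\in\mathfrak D$ and all positive integers $T$ with $R_\varrho(T)>0$.
\end{definition}

This is the discrete version of the principle in \cite{Kh20}, so both discrete and continuous time are covered. The games constructed below satisfy \eqref{dpp} for all real $T>0$.

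\begin{definition}
A nonempty set $\A\subset\mathfrak D$ is \emph{testing} if the following holds for every game and every $U:\Omega\to[0,1]$. If $\|\V[\varrho^\lambda]-U\|\to0$ as $\lambda\to+0$ for each $\varrho\in\A$, then the same is true for each $\varrho\in\mathfrak D$.
\end{definition}

Adding to $\A$ all rescalings of its members does not affect this property.

\section{Main result}\label{main}

Let $\Theta$ be a finite disjoint union of pieces, each of which is a single point or an open subset of a Euclidean space. Put $\dist(\theta,\theta')=\min(1,|\theta-\theta'|)$ within a piece and $\dist=1$ between different pieces. A dot denotes the derivative in $t$. Given densities $\varrho_\theta$, $\theta\in\Theta$, write
$$
X_\theta=\dot\varrho_\theta+\varrho_\theta(0)\varrho_\theta,\qquad Y_\theta=\varrho_\theta+t\dot\varrho_\theta .
$$
These are the derivatives of $\sigma_T\varrho_\theta$ at $T=0$ and of $\varrho_\theta^\lambda$ at $\lambda=1$.

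\begin{definition}
The family $(\varrho_\theta)_{\theta\in\Theta}$ is \emph{regular} if the following hold.
\begin{description}
\item[(R1)] The map $\theta\mapsto\varrho_\theta\in L^1$ is $C^1$. Each $\varrho_\theta$ is locally absolutely continuous on $\R_+$, and $\theta\mapsto(1+t)\dot\varrho_\theta\in L^1$ is continuous.
\item[(R2)] For each piece there is $L\in(0,\infty]$ such that, on this piece, $\varrho_\theta$ is positive on $(0,L)$ and zero beyond $L$. The functions $\varrho_\theta$ and $\partial_j\varrho_\theta=\partial\varrho_\theta/\partial\theta_j$ are real-analytic in $t\in(0,L)$.
\item[(R3)] The map $(\theta,\lambda)\mapsto\varrho_\theta^\lambda$ is injective. For each $\theta$, the functions $Y_\theta,\partial_1\varrho_\theta,\partial_2\varrho_\theta,\dots$ are linearly independent.
\end{description}
\end{definition}

For a compact set $S\subset\Theta$ and $\theta\in S$, let $P_S(\theta)$ be Bouligand's paratingent cone. It consists of all limits of $(\theta_n''-\theta_n')/T_n$, where $\theta_n',\theta_n''\in S$ tend to $\theta$ and $T_n\to+0$. It is $\{0\}$ if $S$ is finite, and it is the whole space if $S$ is a closed ball.

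\begin{definition}
A point $\theta\in S$ is a \emph{tangent point} of $S$ if
\begin{equation}\label{tangent}
X_\theta=\kappa Y_\theta+\sum_j\xi_j\,\partial_j\varrho_\theta\qquad\text{for some }\kappa\in\R,\ \xi\in P_S(\theta).
\end{equation}
\end{definition}

\begin{theorem}\label{T1}
Let $(\varrho_\theta)_{\theta\in\Theta}$ be a regular family, and let $S\subset\Theta$ be nonempty and compact.

{\rm(a)} If $S$ has a tangent point $\theta$ with $\varrho_\theta(0)>0$, then $\{\varrho_\theta:\theta\in S\}$ is testing.

{\rm(b)} If $S$ has no tangent point, then for every Lipschitz function $f:S\times\R\to[0,1]$ there are a game, a state $\omega_0$ and a number $\delta>0$ such that
\begin{gather*}
\V[\varrho_\theta^\lambda](\omega_0)=\tfrac12+\delta f(\theta,\ln\lambda),\\
\big\|\V[\varrho_\theta^\lambda]-\V[\varrho_{\theta'}^{\lambda'}]\big\|\le2\delta\,|f(\theta,\ln\lambda)-f(\theta',\ln\lambda')|
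\end{gather*}
for all $\theta,\theta'\in S$ and $\lambda,\lambda'>0$. Neither the Abel nor the Ces\`aro values of this game converge uniformly.

In particular, if $\varrho_\theta(0)>0$ on $S$, then $\{\varrho_\theta:\theta\in S\}$ is testing if and only if $S$ has a tangent point.
\end{theorem}

The last sentence follows from (a) and from (b) with $f=0$. The Lipschitz condition in (b) cannot be weakened: by \eqref{lip} and (R1), the function $(\theta,\ln\lambda)\mapsto\V[\varrho_\theta^\lambda](\omega)$ is Lipschitz on $S\times\R$ in every game.

\begin{corollary}\label{C1}
In the setting of Theorem~\ref{T1}, let $S$ have no tangent point. Let $S_0\subset S$ be nonempty and closed, and let $u:S\to[0,1]$ be Lipschitz. Then there are a game, a state $\omega_0$ and $\delta'>0$ with the following properties. For $\theta\in S_0$, the values $\V[\varrho_\theta^\lambda]$ converge uniformly as $\lambda\to+0$, and the limit at $\omega_0$ is $\frac12+\delta'u(\theta)$. For $\theta\in S\setminus S_0$, they diverge at $\omega_0$.
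\end{corollary}
\begin{proof}
Take $f(\theta,s)=\frac12u(\theta)+\frac12\dist(\theta,S_0)\sin^2s$.
\end{proof}

\section{Particular families and game settings}\label{appl}

\subsection{Finite families}

\begin{corollary}\label{C2}
Let $\varrho_1,\dots,\varrho_n$ be densities that are positive and analytic on $(0,\infty)$, with $(1+t)\dot\varrho_i\in L^1$. Suppose that no two are rescalings of each other, and that none is exponential or a power density $(\alpha+\beta t)^{-\gamma}$. Then Corollary~\ref{C1} applies to $S=\{1,\dots,n\}$. In particular, there is a game in which $\V[\varrho_1^\lambda],\dots,\V[\varrho_n^\lambda]$ have $n$ different uniform limits.
\end{corollary}
\begin{proof}
After extension to $t=0$ by continuity, the family is regular. Condition \eqref{tangent} reads $X=\kappa Y$. Integrating it from $0$ to $t$ gives $(1-\kappa t)h_\varrho(t)=\varrho(0)$. Since $h_\varrho>0$ on $(0,\infty)$, this forces $\varrho(0)>0$ and $\kappa\le0$. Then $\varrho$ is exponential if $\kappa=0$ and a power density if $\kappa<0$.
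\end{proof}

So for two such densities, convergence for one does not imply convergence for the other, and convergence for both does not imply equal limits.

\subsection{One-parameter families}

\begin{example}
Let $\varrho_\theta(t)=c(\theta)e^{-t^\theta}$, $\theta>0$, where $c(\theta)$ is the normalizing constant. This family is regular, and
$$
\frac{X_\theta}{\varrho_\theta}=c(\theta)-\theta t^{\theta-1},\qquad
\frac{Y_\theta}{\varrho_\theta}=1-\theta t^\theta,\qquad
\frac{\partial_\theta\varrho_\theta}{\varrho_\theta}=\frac{c'(\theta)}{c(\theta)}-t^\theta\ln t .
$$
These functions are linearly independent for $\theta\ne1$, while $X_1=0$. Hence a compact set $S\subset(0,\infty)$ gives a testing family if and only if $1\in S$. In contrast, each single $\varrho_\theta$ satisfies Wiener's condition, since its Mellin transform is proportional to $\Gamma((1+is)/\theta)$.
\end{example}

\begin{example}
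Let $\varrho_\theta(t)=c(\theta)(1+\theta t+\theta^2t^2)e^{-t^2}$, $\theta\in\R$. This family is also regular. For $\theta\ne0$, the products of $X_\theta$, $Y_\theta$ and $\partial_\theta\varrho_\theta$ with $e^{t^2}$ are nonzero polynomials of degrees $3$, $4$ and at most $2$. So $\theta$ is not a tangent point. At $\theta=0$, the function $X_\theta+2\partial_\theta\varrho_\theta$ is a multiple of $e^{-t^2}$ with integral zero, so it vanishes. Hence a compact set $S\subset\R$ gives a testing family if and only if $0$ is an accumulation point of $S$. No shift $\sigma_T\varrho_\theta$ with $T>0$ is a rescaling of a member of this family, so these tests do not come from the shift condition of \cite{Kh20}.
\end{example}

\subsection{Differential games}

The games of Theorem~\ref{T1}(b) use impulse controls. Non-uniqueness of the limit also occurs for ordinary differential games. We use the upper value, for which the maximizer plays nonanticipative strategies. Up to exchanging the players, this is the setting of \cite[Theorem 4]{Kh20}; as there, the Isaacs condition is not imposed.

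\begin{theorem}\label{T2}
There are two decreasing densities $\mu_1,\mu_2$ and a differential game on the unit simplex of $\R^6$, with compact control intervals and Lipschitz dynamics and running payoff, whose upper values $\V[\mu_1^\lambda]$ and $\V[\mu_2^\lambda]$ do not depend on $\lambda\in(0,1/4]$ and are different.
\end{theorem}

\begin{proof}
Index the coordinates by $+,-,0,1,2,3$. The minimizer chooses $a\in[0,1]$ and the maximizer chooses $b\in[-\frac12,\frac12]$. For $j=1,2,3$ put $c_j(a)=\cos(\pi\log_2a-2\pi j/3)$. Let $Q(a,b)$ be the Markov generator with absorbing states $\pm$ and with the rates
$$
Q_{j,\pm}=\frac a2\Big(1\pm\Big(\frac{c_j(a)}{16}-b\Big)\Big),\qquad
Q_{0,\pm}=\frac a2(1\mp b),\qquad Q_{0,j}=\frac a3\big(1+c_j(a)\big).
$$
All other off-diagonal rates are zero, and $Q(0,b)=0$. Since $|(ac_j(a))'|<6$, the matrix $Q$ is Lipschitz. The dynamics is $\dot x=xQ(a,b)$. The running payoff is $(1+\gamma)/2$, where $\gamma=x_+-x_-+b(x_0+x_1+x_2+x_3)$.

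Let $\mu$ be a density with tail $R$ and hazard rate $h$, where $0<h\le1$. Define $y_\pm=\pm R$ and
$$
y_j(t)=\frac1{16R(t)}\int_t^\infty\mu R\,c_j(h),\qquad
y_0(t)=\frac1{R(t)^2}\int_t^\infty\mu R\sum_{j=1}^3\frac{1+c_j(h)}3\,y_j .
$$
Then $|y_j|\le R/32$ and $|y_0|\le R/96$. Also $\dot y_i=-G_i(h)$ for $i=0,\dots,3$, where
$$
G_j(a)=a\Big(\frac{c_j(a)R}{16}-y_j\Big),\qquad G_0(a)=a\Big(\sum_{j=1}^3\frac{1+c_j(a)}3\,y_j-2y_0\Big).
$$
The bounds above give $|\partial_aG_i|\le R/2$. For any controls,
$$
\frac d{dt}\langle x,y\rangle+\mu\gamma=\sum_{i=0}^3x_i\big[bR(h-a)+G_i(a)-G_i(h)\big].
$$
The right side vanishes if $a=h$, and it is nonnegative if $b=\frac12\sgn(h-a)$. Since $y(\infty)=0$, we obtain $\V[\mu](x)=\frac12(1+\langle x,y(0)\rangle)$.

Suppose now that $h=\lambda2^{n}$, where $n$ is an integer-valued function of $r=R(t)$. Put $M(r)=\int_0^r(-1)^{n(s)}s\,ds$. We have $c_j(h)=(-1)^nc_j(\lambda)$, $\sum c_j=0$ and $\sum c_j^2=3/2$. Therefore
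$$
y_j(0)=\frac{c_j(\lambda)M(1)}{16},\qquad
y_0(0)=\frac1{32}\int_0^1\frac{M'M}{r}\,dr=\frac1{64}\Big(M(1)^2+\int_0^1\frac{M^2}{r^2}\,dr\Big).
$$
Let $\mu_1$ have hazard rate $2$ while $R^2>1/2$, and $1$ afterwards. Let $\mu_2$ have hazard rate $4$ while $R^2>3/4$, then $2$ while $R^2>1/4$, and $1$ afterwards. Both densities decrease. The corresponding functions $M_1,M_2$ vanish at $r=1$, so $y(0)$ does not depend on $\lambda$. Finally, $|M_2(r)|\le\frac12\min(r^2,1-r^2)=M_1(r)$, with strict inequality at $r^2=1/2$. Hence the two values of $y_0(0)$ differ.
\end{proof}

\section{Discussion of the conditions}\label{disc}

The two halves of Theorem~\ref{T1} will follow from two statements about arbitrary sets of densities. Each needs one more piece of notation.

For $r\in(0,1)$, $T>0$ and $\mu\in\mathfrak D$, let $B_{r,T}\mu$ be the density equal to $r/T$ on $[0,T)$ and to $(1-r)\mu(t-T)$ for $t\ge T$. Thus $B_{r,T}$ puts a flat block of mass $r$ in front of $\mu$.

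\begin{theorem}\label{T3}
Let $\A\subset\mathfrak D$ be closed under rescaling. Suppose that for every $\eta\in(0,1)$ there are $r\in(0,\eta)$, $T>0$ and $\varrho,\tilde\varrho\in\A$ such that
\begin{equation}\label{flat}
\|\varrho-B_{r,T}\tilde\varrho\|_1\le\eta r .
\end{equation}
Then $\A$ is testing.
\end{theorem}

We have $\varpi_1=B_{r,r}\varpi_{1-r}$, and $\|\pi_1-B_{r,T}\pi_1\|_1=O(r^2)$ for $r=1-e^{-T}$. So Theorem~\ref{T3} includes the known fact \cite{Kh20} that $\{\varpi_1\}$ and $\{\pi_1\}$ are testing.

For $\ell>0$ and $\mu,\nu\in\mathfrak D$, the \emph{window} of the pair $(\mu,\nu)$ is $[0,\tau]$, where $\tau$ is the first time at which $\max(H_\mu,H_\nu)=\ell$. Put
$$
D_\ell(\mu,\nu)=\int_0^\tau|h_\mu-h_\nu|\,dt .
$$
This quantity is symmetric, and it does not change under a common rescaling of $\mu$ and $\nu$.

\begin{theorem}\label{T4}
Let $\A\subset\mathfrak D$ be nonempty and closed under rescaling, and let $f:\A\to[0,1]$. Suppose that there are $\ell\in(0,1/20]$ and $C\ge1$ such that
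\begin{equation}\label{trans}
H_\varrho(T)+|f(\varrho)-f(\tilde\varrho)|\le C\,D_\ell(\sigma_T\varrho,\tilde\varrho)
\end{equation}
whenever $\varrho,\tilde\varrho\in\A$, $T\ge0$ and $H_\varrho(T)\le3\ell$. Put $\delta=\ell/(16C)$. Then there are a game and a state $\omega_0$ such that, for all $\varrho,\tilde\varrho\in\A$ and $\lambda>0$,
\begin{gather}
\V[\varrho](\omega_0)=\tfrac12+\delta f(\varrho),\qquad
\|\V[\varrho]-\V[\tilde\varrho]\|\le2\delta|f(\varrho)-f(\tilde\varrho)|,\label{real}\\
\V[\pi_\lambda](\omega_0)\ge\tfrac12+2\delta.\label{abel}
\end{gather}
Neither the Abel nor the Ces\`aro values of this game converge uniformly.
\end{theorem}

Condition \eqref{trans} involves each density only until its cumulative hazard reaches $4\ell$. For $f=0$ one may therefore add to $\A$ all densities that agree with one of its members up to that time. The enlarged family is infinite-dimensional, and it is still not testing.

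Analyticity cannot be replaced by smoothness in Theorem~\ref{T1}. Let $\nu$ be a smooth positive non-exponential density with $(1+t)\dot\nu\in L^1$ and $\nu(t)=e^{-t}$ on $[0,2]$. By the proof of Corollary~\ref{C2}, the pair $\{\nu,\sigma_1\nu\}$ has no tangent point. It is nevertheless testing. Indeed, inequality \eqref{contr} below, with $\mu=\pi_1$ and $T=1$, shows that a common limit for the pair is also the limit of the Abel values.

Outside regular families, conditions \eqref{flat} and \eqref{trans} are only sufficient, and we do not claim a criterion there. We also do not know whether the game in Theorem~\ref{T1}(b) can always be chosen to be a differential game, or to have finitely many states. Its asymptotic conclusions do carry over to deterministic discrete-time games with alternating moves; see the end of Section~\ref{PT4}.

\section{Proofs of Theorems \ref{T1}, \ref{T3} and \ref{T4}}\label{proofs}

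\subsection{Proof of Theorem \ref{T3}}

We cut a density into flat blocks, as in \cite{Kh20,Z18}. Fix a game in which $\|\V[\varrho^\lambda]-U\|\to0$ for all $\varrho\in\A$, and put
$$
\err(\mu)=\limsup_{\lambda\to+0}\|\V[\mu^\lambda]-U\|\in[0,1].
$$
This function is invariant under rescaling and is $1$-Lipschitz in $L^1$. Since $\|\mu^\lambda-\mu^{\lambda'}\|_1\to0$ as $\lambda/\lambda'\to1$, the upper limit may be taken along $\lambda=T/n$, $n\in\mathbb N$, for any fixed $T>0$.

Let $\mu=\nu$ on $[0,T]$, with $R_\mu(T)>0$. For $\lambda=T/n$, identity \eqref{dpp} at time $n$ gives
$$
\|\V[\mu^\lambda]-\V[\nu^\lambda]\|\le R_\mu(T)\,\|\V[(\sigma_T\mu)^\lambda]-\V[(\sigma_T\nu)^\lambda]\| .
$$
Hence
\begin{equation}\label{contr}
\err(\mu)\le\err(\nu)+R_\mu(T)\big(\err(\sigma_T\mu)+\err(\sigma_T\nu)\big).
\end{equation}

Fix $\eta$ and take $r$ from \eqref{flat}. By rescaling, for \emph{every} $T>0$ there is $\tilde\varrho\in\A$ with $\err(B_{r,T}\tilde\varrho)\le\eta r$. By \eqref{contr},
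\begin{equation}\label{iter}
\err(B_{r,T}\mu)\le\eta r+(1-r)\err(\mu)\qquad\forall T>0,\ \mu\in\mathfrak D.
\end{equation}

Let $\mu$ be a step density with $N$ jumps. Let $t_k$ be the first time at which $R_\mu=(1-r)^k$. Obtain $\bar\mu$ by averaging $\mu$ over each interval $[t_k,t_{k+1})$. At most $N$ of these intervals contain a jump, and each has mass at most $r$, so $\|\mu-\bar\mu\|_1\le2Nr$. Moreover,
$$
\sigma_{t_k}\bar\mu=B_{r,\,t_{k+1}-t_k}\,\sigma_{t_{k+1}}\bar\mu .
$$
Iterating \eqref{iter} gives $\err(\bar\mu)\le\eta$, whence $\err(\mu)\le(1+2N)\eta$. Since $\eta$ is arbitrary, $\err(\mu)=0$. Step densities are dense in $\mathfrak D$, so $\err\equiv0$. \qed

\subsection{Proof of Theorem \ref{T4}}\label{PT4}

Write $D=D_\ell$ and $\eps=1/(4C)$, so that $\delta=\eps\ell/4$. Put
$$
F(\varrho)=-\eps^{-1}\ln\big(1-2\delta f(\varrho)\big).
$$
Then $0\le F\le\ell$ and $|F(\varrho)-F(\tilde\varrho)|\le\ell|f(\varrho)-f(\tilde\varrho)|$. In particular, \eqref{trans} holds with $F$ in place of $f$.

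In the game below, the minimizer keeps a forecast of the remaining part of the density, and the maximizer bets against it. The minimizer may replace the forecast by a member of $\A$ at any time, for a fee.

\subsubsection*{Forecasts and fees}
A \emph{forecast} is either a density $\sigma_T\varrho$ with $\varrho\in\A$ and $T\ge0$, or the blank symbol $*$. We set $h_*=H_*=0$ and $\sigma_T*=*$, so that $D(*,\mu)=\ell$ for every density $\mu$. For $x\in[0,\ell]$ put $\psi(*,x)=x$, and for $\nu\ne*$ put
$$
\psi(\nu,x)=\min\Big\{\ell,\ \inf_{s,\,\tilde\varrho}\big[H_\nu(s)+C\,D(\sigma_s\nu,\tilde\varrho)+|F(\tilde\varrho)-x|\big]\Big\}.
$$
The infimum is over $\tilde\varrho\in\A$ and $s\ge0$ with $H_\nu(s)<\infty$. Clearly $0\le\psi\le\ell$, and $\psi$ is $1$-Lipschitz in $x$. For every forecast $\nu$ and all $\mu,\varrho\in\A$ we also have
\begin{align}
\psi(\nu,F(\mu))&\le C\,D(\nu,\mu),\label{P1}\\
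\psi(\nu,x)&\le H_\nu(T)+\psi(\sigma_T\nu,x)&&\text{if }H_\nu(T)<\infty,\label{P2}\\
\psi(\sigma_T\varrho,x)&\ge\min\{\ell,\ H_\varrho(T)+|F(\varrho)-x|\}&&\text{if }H_\varrho(T)\le2\ell.\label{P3}
\end{align}
The first two are clear for $\nu=*$. Otherwise, take $s=0$ and $\tilde\varrho=\mu$ for \eqref{P1}, and restrict the infimum to $s\ge T$ for \eqref{P2}. To prove \eqref{P3}, consider one term of the infimum for $\nu=\sigma_T\varrho$. If $H_\nu(s)\ge\ell$, the term is at least $\ell$. If not, then $H_\varrho(T+s)\le3\ell$, and by \eqref{trans} the term is at least $H_\varrho(T)+|F(\varrho)-F(\tilde\varrho)|+|F(\tilde\varrho)-x|$.

\subsubsection*{The game}
A state is a quadruple $(\nu,w,p,b)$. Here $\nu$ is a forecast, $w\ge0$ is the stake, $p$ is the debt, $|p|+w\le1$, and $b\in[-1,1]$. The last coordinate only records the current bet and has no effect on the future. The running payoff is
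$$
g=\tfrac12(1+p+bw)\in[0,1].
$$

The minimizer chooses a \emph{plan}. It consists of replacement times $0\le t_1<t_2<\cdots$, finite in number (possibly none) or tending to infinity, and of new forecasts $\nu_1,\nu_2,\ldots\in\A$. Put $t_0=0$, and let $\nu_0$ be the initial forecast. The maximizer chooses a measurable function $b:\R_+\to[-1,1]$. Between $t_k$ and $t_{k+1}$,
$$
\nu(t)=\sigma_{t-t_k}\nu_k,\qquad\dot w=-\hat hw,\qquad\dot p=b\dot w,\qquad\text{where }\hat h(t)=h_{\nu_k}(t-t_k).
$$
If the tail of the forecast reaches zero, then so does $w$, and the forecast becomes $*$ at that instant. At a replacement time $t_k$, the symbols $\nu(t_k),w(t_k),p(t_k)$ denote the values before the replacement. The fee is
$$
\phi_k=\eps\,\psi(\nu(t_k),F(\nu_k)),
$$
and it is paid by moving the amount $w(t_k)(1-e^{-\phi_k})$ from $w$ to $p$. The sum $|p|+w$ never increases, so the state space is invariant.

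Let $\mathbb K$ consist of all resulting processes, and let $\mathbb V[c](\omega)$ be the infimum over plans of the supremum of $c$ over bets, for the initial state $\omega$. This is a game map.

Fix $\mu\in\mathfrak D$, with tail $R$. Integration by parts gives
$$
\int_0^\infty\mu(p+bw)\,dt=p(0)+\int_0^\infty b\,(\mu w+R\dot w)\,dt+\sum_{k\ge1}R(t_k)w(t_k)(1-e^{-\phi_k}).
$$
The functions $\nu$ and $w$ do not depend on the bets. Hence $b=\sgn(\mu w+R\dot w)$ is a best reply, and
\begin{equation}\label{value}
\V[\mu](\nu,w,p,b)=\tfrac12\big(1+p+wJ_\mu(\nu)\big).
\end{equation}
Here $J_\mu(\nu)$ is the infimum over plans, with $\nu_0=\nu$ and $w(0)=1$, of the \emph{cost}
\begin{equation}\label{cost}
\int_0^\infty|\mu w+R\dot w|\,dt+\sum_{k\ge1}R(t_k)w(t_k)(1-e^{-\phi_k}).
\end{equation}

To check \eqref{dpp} for a real $T>0$, let $c$ be the payoff on its right side for the density $\mu$. By \eqref{value} and the same integration by parts, the supremum of $2c-1$ over bets equals
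$$
p(0)+\big(\text{the cost accrued on }[0,T)\big)+R(T)\,w(T)\,J_{\sigma_T\mu}(\nu(T)).
$$
The last term is the infimum of the cost accrued on $[T,\infty)$ over all continuations of the plan. Plans can be cut and concatenated at $T$, so taking the infimum over plans gives \eqref{dpp}.

The following statement is proved in Section~\ref{prop}. Its first part says that, when the true density lies in $\A$, it is optimal to announce that density at once, whatever the current forecast is.

\begin{proposition}\label{P}
For every $\mu\in\A$ and every forecast $\nu$,
$$
J_\mu(\nu)=1-e^{-\eps\psi(\nu,F(\mu))}.
$$
Moreover, $J_{\pi_\lambda}(*)\ge\eps\ell$ for all $\lambda>0$.
\end{proposition}

Take $\omega_0=(*,1,0,0)$. For $\varrho,\tilde\varrho\in\A$, the proposition gives $J_\varrho(*)=1-e^{-\eps F(\varrho)}=2\delta f(\varrho)$ and
$$
|J_\varrho(\nu)-J_{\tilde\varrho}(\nu)|\le\eps|F(\varrho)-F(\tilde\varrho)|\le4\delta|f(\varrho)-f(\tilde\varrho)| .
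$$
It also gives $J_{\pi_\lambda}(*)\ge4\delta$. With \eqref{value}, this proves \eqref{real} and \eqref{abel}.

Suppose that the Abel or the Ces\`aro values converged uniformly to some $U$. By Theorem~\ref{T3}, $U$ would be the limit for every density. Then \eqref{real} would give $U(\omega_0)\le\frac12+\delta$, contrary to \eqref{abel}. \qed

\subsubsection*{Discrete time}
Cut time into unit stages. In each stage, the minimizer chooses the part of the plan for that stage, and the maximizer then chooses the bets for that stage. The stage payoff is the integral of $g$. This is a deterministic game with alternating moves. The best reply found above uses no information about later stages. So the value for the weights $\int_n^{n+1}\mu$ exists and equals $\V[\bar\mu]$, where $\bar\mu$ is the stagewise average of $\mu$. For every density $\mu$ we have $\|\overline{\mu^\lambda}-\mu^\lambda\|_1\to0$ as $\lambda\to+0$. Hence these values differ from $\V[\mu^\lambda]$ by $o(1)$, uniformly in the state.

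\subsection{Proof of Theorem \ref{T1}}

Let $\A=\{\varrho_\theta^\lambda:\theta\in S,\ \lambda>0\}$. By (R1), $\varrho_\theta(t)=-\int_t^\infty\dot\varrho_\theta$ is jointly continuous, and it is bounded on $S\times\R_+$. If $\theta',\theta''\to\theta$, $T\to0$ with $T\ge0$, and $\lambda\to1$, then in $L^1$
\begin{equation}\label{exp}
\begin{split}
\sigma_T\varrho_{\theta'}-\varrho_{\theta''}^\lambda={}&TX_\theta-(\ln\lambda)Y_\theta-\sum_j(\theta''-\theta')_j\,\partial_j\varrho_\theta\\
&+o\big(T+|\ln\lambda|+|\theta''-\theta'|\big).
\end{split}
\end{equation}
To see this, add and subtract $\varrho_{\theta'}$ and $\varrho_{\theta''}$. Then use (R1), the identities
$$
\varrho_{\theta'}(\cdot+T)-\varrho_{\theta'}=\int_0^T\dot\varrho_{\theta'}(\cdot+s)\,ds,\qquad
\varrho_{\theta''}^\lambda-\varrho_{\theta''}=\int_1^\lambda Y_{\theta''}(s\,\cdot)\,ds,
$$
and the continuity of translations and dilations in $L^1$.

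\subsubsection*{Proof of (a)}
Let \eqref{tangent} hold with $\xi=\lim(\theta_n''-\theta_n')/T_n$, and put $\lambda_n=e^{\kappa T_n}$. By \eqref{exp},
$$
\|\sigma_{T_n}\varrho_{\theta_n'}-\varrho_{\theta_n''}^{\lambda_n}\|_1=o(T_n).
$$
Let $r_n=\int_0^{T_n}\varrho_{\theta_n'}$. By joint continuity, $r_n\sim\varrho_\theta(0)T_n$ and $\int_0^{T_n}|\varrho_{\theta_n'}-r_n/T_n|\,dt=o(T_n)$. Since $\varrho_\theta(0)>0$, we obtain
$$
\|\varrho_{\theta_n'}-B_{r_n,T_n}\varrho_{\theta_n''}^{\lambda_n}\|_1=o(r_n).
$$
So Theorem~\ref{T3} applies to $\A$.

\subsubsection*{Proof of (b)}
Let $\ell\le1$, and let $[0,\tau]$ be the window of a pair $(\mu,\nu)$. On this window $|R_\mu-R_\nu|\le|H_\mu-H_\nu|\le D_\ell(\mu,\nu)$. Since $|\mu-\nu|\le|h_\mu-h_\nu|+h_\mu|R_\mu-R_\nu|$, it follows that
\begin{equation}\label{DL}
\int_0^\tau|\mu-\nu|\,dt\le2D_\ell(\mu,\nu).
\end{equation}

Fix a finite $\bar T>0$ smaller than all the numbers $L$ in (R2). For a quadruple $q=(\theta',\theta'',T,\lambda)\in S\times S\times[0,\bar T]\times(0,\infty)$, put
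$$
\Delta(q)=T+\dist(\theta',\theta'')+\min(1,|\ln\lambda|),\qquad
D_\ell(q)=D_\ell(\sigma_T\varrho_{\theta'},\varrho_{\theta''}^\lambda).
$$
Call $q$ a \emph{coincidence} if $T>0$ and $\sigma_T\varrho_{\theta'}=\varrho_{\theta''}^\lambda$.

\begin{lemma}\label{L}
Let $S$ have no tangent point, and let $0<\ell\le1$. If $\Delta(q_n)>0$ and $D_\ell(q_n)/\Delta(q_n)\to0$, then a subsequence of $(q_n)$ converges to a coincidence.
\end{lemma}

\begin{proof}
We may assume that $(\theta_n',\theta_n'',T_n)\to(\theta',\theta'',T)$. Since $\Delta$ is bounded, $D_\ell(q_n)\to0$. So at the ends $\tau_n$ of the windows both cumulative hazards tend to $\ell$. The tails of $\sigma_{T_n}\varrho_{\theta_n'}$ and of $\varrho_{\theta_n''}$ converge uniformly, and their limits decrease strictly while positive. Therefore $\tau_n$ and $\lambda_n\tau_n$ have finite positive limits. In particular, $\lambda_n\to\lambda\in(0,\infty)$.

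By \eqref{DL}, the densities $\sigma_T\varrho_{\theta'}$ and $\varrho_{\theta''}^\lambda$ agree near $t=0$. By analyticity they agree on the shorter of their supports. Both have mass one there, so they are equal.

It remains to exclude $T=0$. In that case (R3) gives $\lambda=1$ and $\theta'=\theta''$; call this point $\theta$. Along a subsequence,
$$
(T_n,\ \ln\lambda_n,\ \theta_n''-\theta_n')/\Delta(q_n)\to(a,\kappa,\xi)\ne0,\qquad a\ge0.
$$
By \eqref{exp} and \eqref{DL}, the function $aX_\theta-\kappa Y_\theta-\sum_j\xi_j\partial_j\varrho_\theta$ vanishes near $t=0$. By (R2) it vanishes almost everywhere. Now (R3) forces $a>0$, and $\xi/a=\lim(\theta_n''-\theta_n')/T_n$ lies in $P_S(\theta)$. Thus $\theta$ is a tangent point, a contradiction.
\end{proof}

By the lemma, there is no sequence of coincidences with $T_n\to0$. So for some $T_0\in(0,\bar T]$ there is no coincidence with $T\le T_0$. Choose $\ell\in(0,1/20]$ with
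$$
3\ell<\min_{\theta\in S}H_{\varrho_\theta}(T_0).
$$
Applying the lemma again, with this $\ell$, we find $C_1$ such that $\Delta(q)\le C_1D_\ell(q)$ whenever $T\le T_0$.

By (R3), we may regard $f$ as a function on $\A$. For any $\lambda'>0$ and any $q$ with $T\le T_0$,
$$
H_{\varrho_{\theta'}}(T)+|f(\theta',\ln\lambda')-f(\theta'',\ln(\lambda\lambda'))|\le C_2\Delta(q)\le C_1C_2D_\ell(q),
$$
because the hazard rates are bounded on $S\times[0,T_0]$ and $f$ is bounded and Lipschitz. After a common rescaling by $\lambda'$, this is \eqref{trans} for $\varrho=\varrho_{\theta'}^{\lambda'}$, $\tilde\varrho=\varrho_{\theta''}^{\lambda\lambda'}$ and the shift $T/\lambda'$. By the choice of $\ell$, every case of \eqref{trans} arises in this way. Theorem~\ref{T4} now gives (b). \qed

\section{Proof of Proposition \ref{P}}\label{prop}

\subsection*{Step 1. A lower bound for the cost}
Fix a density $\mu$, an initial forecast $\nu$ and a plan, and let $w(0)=1$. Write $R,h,H$ for $R_\mu,h_\mu,H_\mu$. While $H(t)<\infty$, put
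$$
E(t)=\int_0^t|h-\hat h|,\qquad Z(t)=E(t)+\sum_{k\ge1,\ t_k\le t}\phi_k ,
$$
with $Z(0-)=0$; the value $+\infty$ is allowed. We have
$$
-\ln w(t)=\int_0^t\hat h+\sum_{k\ge1,\ t_k<t}\phi_k\le H(t)+Z(t-),
$$
so $R(t)w(t)\ge e^{-2H(t)-Z(t-)}$. While $Z<\infty$, the integrand in \eqref{cost} equals $Rw|h-\hat h|$. Hence the cost is at least the Stieltjes integral $\int e^{-2H}\,d(1-e^{-Z})$. In particular, for $s\le t$ with $H(t)<\infty$,
\begin{equation}\label{two}
\text{cost}\ \ge\ e^{-2H(s)}\big(1-e^{-Z(s)}\big)+e^{-2H(t)}\big(e^{-Z(s)}-e^{-Z(t)}\big).
\end{equation}

\subsection*{Step 2. Reduction to plans with small errors}
In Steps 2--4, let $\mu\in\A$ and $\phi=\eps\psi(\nu,F(\mu))$, so that $\phi\le\eps\ell$. The plan with the single replacement $t_1=0$, $\nu_1=\mu$ gives $w=e^{-\phi}R$ for $t>0$. It costs exactly $1-e^{-\phi}$. We must show that no plan costs less, and we may assume $\phi>0$.

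Suppose that $Z(t)\ge2\phi$ for some $t$ with $H(t)\le4\ell$. By \eqref{two} with $s=t$, the cost is at least
$$
e^{-8\ell}(1+e^{-\phi})(1-e^{-\phi})\ge1-e^{-\phi},
$$
since $e^{-8\ell}>2/3$ and $e^{-\phi}>1/2$. So we may assume that
\begin{equation}\label{small}
Z(t)<2\phi\le2\eps\ell\qquad\text{whenever }H(t)\le4\ell .
\end{equation}

\subsection*{Step 3. The first long run}
The $k$th \emph{run}, $k\ge0$, is the time interval from $t_k$ to $t_{k+1}$; the last run of a finite plan is unbounded. Call a run \emph{long} if $H$ or $\int\hat h$ increases on it by at least $\ell$, and \emph{short} otherwise. If the $k$th run is long and $H(t_k)<\infty$, then the run contains the window of the pair $(\sigma_{t_k}\mu,\nu_k)$, translated by $t_k$. At the end $t^*$ of this translated window,
\begin{equation}\label{long}
H(t^*)\le H(t_k)+\ell,\qquad E(t^*)-E(t_k)=D(\sigma_{t_k}\mu,\nu_k).
\end{equation}

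Run $0$ is short. Otherwise \eqref{long} and \eqref{P1} would give $Z(t^*)\ge\phi/(C\eps)=4\phi$, contrary to \eqref{small}.

Suppose that the runs $0,\dots,k-1$ are short, and let $a_j<\ell$ be the integral of $\hat h$ over the $j$th run. By \eqref{P3} and $0\le F\le\ell$,
\begin{equation}\label{fees}
\phi_{j+1}\ge\eps\max\{a_j,\ |F(\nu_j)-F(\nu_{j+1})|\},\qquad1\le j\le k-1.
\end{equation}
We claim that $H(t_k)<3\ell$. By induction, $H(t_k)<H(t_{k-1})+\ell<4\ell$, so \eqref{small} applies at $t_k$. Therefore
$$
H(t_k)\le a_0+\sum_{j=1}^{k-1}a_j+E(t_k)<\ell+Z(t_k)/\eps<3\ell .
$$
Since $H(t)\to\infty$, the runs cannot all be short. From now on, $k\ge1$ is the index of the first long run. Put
$$
v=H(t_k)<3\ell,\qquad\beta=v+|F(\nu_k)-F(\mu)|.
$$

\subsection*{Step 4. The saving and the loss}
We first bound what the plan can save, up to time $t_k$, compared with the immediate fee $\phi$. By \eqref{P2} and the Lipschitz property of $\psi$,
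$$
\phi_1\ge\phi-\eps a_0-\eps|F(\nu_1)-F(\mu)| .
$$
By \eqref{fees}, $\phi_2+\dots+\phi_k\ge\eps|F(\nu_1)-F(\nu_k)|$. Also $a_0\le v+E(t_k)$ and $\eps\le1$. Adding these estimates gives
$$
Z(t_k)\ge\phi-\eps\beta .
$$
The function $1-e^{-x}$ is increasing and $1$-Lipschitz on $\R_+$. Using \eqref{small}, $v\le\beta$ and $4\ell\le1$, we obtain
\begin{equation}\label{gain}
e^{-2v}\big(1-e^{-Z(t_k)}\big)\ge1-e^{-Z(t_k)}-2vZ(t_k)\ge1-e^{-\phi}-2\eps\beta .
\end{equation}

The long run takes this saving back. Apply \eqref{trans}, for $F$, with $\varrho=\mu$, $T=t_k$ and $\tilde\varrho=\nu_k$. By \eqref{long},
$$
Z(t^*)-Z(t_k)\ge\beta/C=4\eps\beta,\qquad H(t^*)\le4\ell .
$$
By \eqref{small}, $Z(t^*)<\ell$. Since $e^{-9\ell}>1/2$,
\begin{equation}\label{loss}
e^{-2H(t^*)}\big(e^{-Z(t_k)}-e^{-Z(t^*)}\big)\ge e^{-9\ell}\big(Z(t^*)-Z(t_k)\big)\ge2\eps\beta .
\end{equation}
Substituting \eqref{gain} and \eqref{loss} into \eqref{two}, with $s=t_k$ and $t=t^*$, shows that the cost is at least $1-e^{-\phi}$. This proves the first assertion.

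\subsection*{Step 5. The exponential density}
Now let $\mu=\pi_\lambda$ and $\nu=*$, and put $s=6\ell/\lambda$. Thus $h\equiv\lambda$ and $H(s)=6\ell$. We claim that $Z(s)\ge2\eps\ell$ for every plan. Suppose not. Let $a_j$ now denote the integral of $\hat h$ over the part of the $j$th run that lies in $[0,s]$. Then $a_0=0$.

Suppose that $a_j\ge2\ell$ for some $j\ge1$. Let $T$ be the first time at which $H_{\nu_j}=\ell$, and let $[0,\tau]$ be the window of $(\sigma_T\nu_j,\nu_j)$. Then $\tau\le T$, and $T+\tau$ is no later than the first time at which $H_{\nu_j}=2\ell$. By \eqref{trans},
$$
4\eps\ell\le D(\sigma_T\nu_j,\nu_j)\le\int_0^\tau|h_{\nu_j}-\lambda|\,dt+\int_T^{T+\tau}|h_{\nu_j}-\lambda|\,dt\le E(s),
$$
which contradicts $Z(s)<2\eps\ell$.

So $a_j<2\ell$ for all $j$. By \eqref{P3}, every run that ends by time $s$ is followed by a fee of at least $\eps a_j/2$. At most one run that has begun is unfinished at time $s$. Hence
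$$
6\ell=H(s)\le\sum_ja_j+E(s)\le2\ell+2Z(s)/\eps<6\ell ,
$$
a contradiction. This proves the claim.

By \eqref{two} with $t=s$, every plan costs at least
$$
e^{-12\ell}(1-e^{-2\eps\ell})\ge2\eps\ell\,e^{-13\ell}\ge\eps\ell ,
$$
since $e^{-13/20}>1/2$. The proposition is proved. \qed

\end{document}
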